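# The cost of missing values in Bayesian model averaging over TANs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decomposable distributions make Bayesian model averaging over Tree Augmented Naive Bayes (TAN) models tractable, provided that the observation to be classified is complete. In this paper we determine how far this result extends when each of the $n$ attribute values is erased independently, $m$ of them in expectation. Suppose that all variables take a bounded number of values and that, for each pair of attributes and each class, the ratios $P(i,j|c)/(P(i|c)P(j|c))$ lie within a factor $\kappa$ of each other. First we show that for every observation, with probability $9/10$, the average can be approximated in time $2^{O(\Lambda)}$ times a polynomial, where $\Lambda=\min\{m,\kappa^2m^2/n\}$. Then we prove under randomized Gap-ETH that this exponent is optimal for $\kappa\ge2$, $m\le n/20$ and regularly growing $\Lambda\gg\log n$. For constant $\kappa$, polynomial time therefore ends at about $\sqrt{n\log n}$ missing values. Finally, assuming that random subset sums are pseudorandom, we give examples with $n^{1/2+\varepsilon}$ missing values in which the exact average is almost always right on observations drawn from it, while efficient classifiers are asymptotically no better than chance. Both lower bounds use ternary attributes, the default prior and specially constructed datasets of polynomial size.

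**Keywords:** Bayesian network classifiers, tree augmented naive Bayes, decomposable distributions, Bayesian model averaging, missing values, lower bounds.

## 1. Introduction

A practical attraction of *Tree Augmented Naive Bayes* (TAN) (Friedman et al., 1997) is that it handles incomplete observations easily. Whichever attributes are missing, they can be summed out in time linear in the number of attributes.

Building on (Meila and Jaakkola, 2000), Cerquides and López de Màntaras (2005) showed that under a decomposable prior the Bayesian average over all TAN structures and parameters is given by a determinant. Their classifier, TBMATAN, evaluates this determinant at a complete observation. With $m$ values missing, its direct application takes exponentially many determinants in $m$.

We ask how many values can be lost before averaging becomes intractable. We consider the mildest mechanism, in which values are missing completely at random, and obtain an algorithm and a conditional lower bound with matching exponents. The reason for the answer is a birthday effect. A fixed tree has about $m^2/n$ edges with both ends missing. When dependences are bounded, it turns out that the average over all trees has no more interaction than that, in total, among its missing attributes. That amount of interaction is also enough to encode a hard problem of size $m^2/n$.

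Section 2 fixes the notation and reviews earlier results. In section 3 we give the algorithm. In section 4 we show how a dataset can force a prescribed posterior, and we use this to obtain two lower bounds, one for arbitrary observations and one for typical observations. Section 5 contains conclusions and open questions. The proofs are in the appendix.

## 2. Decomposable distributions and missing values

### 2.1. Formalization and notation

Let $V$ be a set of $n$ discrete attributes and $C$ the class, each with at most $r$ values. Logarithms are natural, and $[\cdot]$ is 1 if the enclosed condition holds and 0 otherwise.

A decomposable distribution over TANs has hyperparameters $\beta_{uv}\ge0$ and $N'_{u,v,C}(i,j,c)>0$, the latter with consistent marginals. It gives a spanning tree $E$ of $V$ probability proportional to $\prod_{uv\in E}\beta_{uv}$. Normalizing $\mathbf N'$ gives probabilities $\theta(c)$, $\theta_u(i|c)$ and $\theta_{uv}(i,j|c)$. We define the *lifts*

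$$g^c_{uv}(i,j)=\frac{\theta_{uv}(i,j|c)}{\theta_u(i|c)\,\theta_v(j|c)}.$$

For edge weights $w$, let $Q(w)$ be the weighted Laplacian without its last row and column, and let $|Q(w)|$ be its determinant. Equation 38 in (Cerquides and López de Màntaras, 2005) states that the Bayesian average is

$$P(x,c)=\theta(c)\prod_{u\in V}\theta_u(x_u|c)\;\frac{|Q(w)|}{|Q(\beta)|},\qquad w_{uv}=\beta_{uv}\,g^c_{uv}(x_u,x_v).\tag{1}$$

Equivalently, $P$ is the mixture over $E$ of the TANs with tree $E$ and marginals $\theta$.

We call the distribution *$\kappa$-bounded* if $\max_{i,j}g^c_{uv}(i,j)\le\kappa\min_{i,j}g^c_{uv}(i,j)$ for all $u,v,c$. For example, if every conditional probability $\theta_{uv}(i,j|c)/\theta_u(i|c)$ is at least $\gamma$, we can take $\kappa=\gamma^{-2}$. The definition places no restriction on $\beta$.

### 2.2. The default prior

The posterior after a complete dataset is decomposable, with hyperparameters $\beta^*$ and $\mathbf N'^*$, where $\mathbf N'^*$ is $\mathbf N'$ plus the counts in the dataset. When all attributes have the same number of values, the prior used in the experiments of (Cerquides and López de Màntaras, 2005) sets every $\beta_{uv}$ and every $N'_{u,v,C}(i,j,c)$ to 1. We call it the *default prior*. If, in addition, all attributes have the same marginal counts within each class, their equations 41 to 43 give

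$$\beta^*_{uv}\propto\prod_{i,j,c}\Gamma\big(N'^*_{u,v,C}(i,j,c)\big),\tag{2}$$

with a constant of proportionality that does not depend on $u,v$.

### 2.3. Classifying incomplete observations

An observation $x$ is *erased at rate $\delta$* by placing each attribute in a set $M$ independently with probability $\delta$. The classifier sees $M$ and the remaining values $x_{-M}$. The exact average chooses the class that maximizes the marginal $P(x_{-M},c)$ of equation 1. We write

$$m=\delta n,\qquad\Lambda=\min\{\delta n,\ \kappa^2\delta^2n\}=\min\{m,\ \kappa^2m^2/n\}.$$

We say that an algorithm *follows the average* at $(\delta,\kappa)$ if, for every $\kappa$-bounded distribution given as input and every $x$, it returns a class $c$ with

$$P(x_{-M},c)\ge\tfrac1{100}\max_{c'}P(x_{-M},c')$$

with probability at least $9/10$ over $M$ and its own random choices. This is a much weaker requirement than computing the probabilities.

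### 2.4. Previous results

The closest work is (Selvam et al., 2023), which studies equation 1 without a class variable under the name *mixture of all trees*. They prove that finding the most probable assignment is NP-hard. They also prove that summing out variables exactly is NP-hard if the "probabilities" are allowed to be negative, and they offer this as evidence that true marginals are hard. For approximate inference they propose importance sampling over trees.

Our lower bounds concern true probabilities. They also allow approximation, random erasures and posteriors learned from data, and the first of them has the optimal exponent.

## 3. Calculating probabilities of incomplete observations

Fix a class $c$. For an assignment $z$ to the missing attributes, let $f(z)=P(x_{-M},z,c)$, which we can evaluate by equation 1. Algorithm 1 fills in the missing values arbitrarily, varies them one at a time, and uses the results as a proposal for importance sampling.

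```
procedure IncompleteTBMATAN (function f, missing set M, int k)
    z0 = any assignment to M;
    foreach attribute u in M
        foreach value i of u
            q_u(i) = f(z0 with u set to i);
        normalize q_u;
    draw z1, ..., zk independently from q(z) = product of the q_u(z_u);
    return the mean of f(z1)/q(z1), ..., f(zk)/q(zk);
```

*Algorithm 1: Estimation of $P(x_{-M},c)$ from at most $rn+k$ complete observations*

The quantity $\hat P=f(z^0)/q(z^0)$ is an estimate that needs no sampling. It is the identity of (Chib, 1995) with the conditional probability replaced by the pseudo-likelihood of (Besag, 1975). Our contribution is the following guarantee.

THEOREM 1. *Take a $\kappa$-bounded decomposable distribution, a class $c$ and any observation $x$, erased at rate $\delta$. Then*

$$\mathbb E\,\big|\log\hat P-\log P(x_{-M},c)\big|\le24\,\kappa(\kappa-1)\,\delta^2n.$$

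*Moreover, let $\varepsilon,\eta\in(0,1)$ and $k\ge\exp(48\kappa^2\delta^2n/\eta)/(\eta\varepsilon^2)$. With probability at least $1-2\eta$ over $M$ and the samples, algorithm 1 returns $P(x_{-M},c)$ with relative error at most $\varepsilon$.*

We prove this in appendix B.

Suppose that $r$ is bounded. Applying the theorem to each class with $\varepsilon=1/2$ and $\eta=1/(20r)$, we follow the average in time $2^{O(\kappa^2\delta^2n)}$ times a polynomial. Alternatively, we can enumerate all completions when $|M|\le10\delta n$, which happens with probability at least $9/10$. The better of the two methods takes time $2^{O(\Lambda)}$ times a polynomial, and the same holds for any fixed relative accuracy.

## 4. Lower bounds

### 4.1. Datasets with a prescribed posterior

In a posterior we cannot choose the edge weights and the pairwise tables separately, because both are determined by one dataset. We first describe a family of models that datasets can nevertheless produce.

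Let the attributes take values in $\{-1,0,1\}$ and the class in $\{+1,-1\}$. A *design* divides the attributes into one *hub*, some *inputs* and some *sensors*. The inputs are partitioned into nonempty *groups*. Each sensor *reads* a nonempty set of groups, and it has a sign $\pm1$ for each group that it reads and each class. The inputs in those groups are its *parents*.

For an integer $\mu\ge1$ and $0\le t<1$, define

$$T_t(i,j)=\frac{1-t}9+\frac t3[i=j]+\frac{\mu-1}3[i=j=0],\qquad p_t(j|i)=\frac{T_t(i,j)}{\sum_{j'}T_t(i,j')}.\tag{3}$$

Given two numbers $\rho_0$ and $\rho$, the *ideal model* $P^\circ$ of the design generates an observation as follows.

1. The class is uniform. Independently, the hub takes the values $-1,0,1$ with probabilities proportional to $1,\mu,1$.
2. Each input is drawn independently from $p_{\rho_0}(\cdot\,|\,x_{\rm hub})$.
3. Each sensor independently picks a uniformly random parent $u$ and is drawn from $p_\rho(\cdot\,|\,\sigma x_u)$. Here $\sigma$ is its sign for the group of $u$ in the given class.

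LEMMA 1. *Let $\alpha\le1/4$ be a power of $1/2$, and take a design on $n$ attributes in which no sensor reads more than $1/(2\alpha)$ groups. In time polynomial in $n$, $\mu$ and $1/\alpha$ we can construct a dataset whose posterior under the default prior is $2\mu$-bounded and satisfies*

$$\big|P(x,c)/P^\circ(x,c)-1\big|\le2^{-n}\quad\text{for all }x,c.$$

*The numbers $\rho_0\in[\alpha/2,\alpha]$ and $\rho\in[\alpha^3/2,\alpha^3]$ depend only on $n$, $\mu$ and $\alpha$.*

We prove this in appendix C.1. The sensors contribute a product of linear forms to the likelihood. Such products are also the source of hardness for inference in topic models (Sontag and Roy, 2011).

### 4.2. The exponent is optimal

Randomized Gap-ETH (Dinur, 2016; Manurangsi and Raghavendra, 2017) is the following hypothesis. For some $\epsilon>0$, no randomized algorithm running in time $2^{o(s)}$ distinguishes satisfiable 3-CNF formulas with $s$ clauses from those in which every assignment violates at least $\epsilon s$ clauses.

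THEOREM 2. *Assume randomized Gap-ETH. Let $0<\delta(n)\le1/20$ and $\kappa(n)\ge2$ be rational and computable in time polynomial in $n$. Suppose that $\Lambda(n)/\log n\to\infty$ and $\Lambda(n+1)=O(\Lambda(n))$. Then no algorithm follows the average at $(\delta,\kappa)$ in time $2^{o(\Lambda)}$ times a polynomial in the input size. This holds even for two classes, ternary attributes, and posteriors of the default prior given by a dataset of size polynomial in $n$.*

We prove this in appendix C.2. The reduction cannot choose which values are erased, so it represents each variable of a hard problem by groups of about $1/\delta$ inputs. It then needs $O(1+(\kappa\delta)^{-2})$ sensors to couple two groups. The resulting tradeoff is reminiscent of birthday repetition (Aaronson et al., 2014).

Under the hypotheses of theorem 2, and for fixed $r\ge3$, the optimal exponent for following the average is thus of order $\Lambda$. Polynomial time ends where $\Lambda$ passes $\log n$, that is, at

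$$m\asymp\frac{\sqrt{n\log n}}{\kappa}+\log n.$$

For $\kappa\ge1/\delta$, enumerating the completions is optimal up to the constant in the exponent. In particular, theorem 1 cannot do without its dependence on $\kappa$.

### 4.3. Observations drawn from the average

The observations used for theorem 2 are very improbable, so one could hope that typical observations are easy. For constant $\kappa$, we now show that this cannot raise the threshold by any power of $n$.

Let $a_1,\dots,a_s$ be independent and uniform modulo $2^{8s}$, and let $I$ be a uniformly random subset of $\{1,\dots,s\}$. The *subset sum assumption* states that polynomial size circuits have advantage $o(1)$ in distinguishing $(a_1,\dots,a_s,\sum_{i\in I}a_i)$ from $s+1$ independent uniform residues. Impagliazzo and Naor (1996) derived this pseudorandomness from the one-wayness of subset sum.

THEOREM 3. *Make the subset sum assumption. Fix $\varepsilon>0$, and let $\delta(n)$ be rational and computable in time polynomial in $n$, with $n^{-1/2+\varepsilon}\le\delta\le1/20$. In randomized polynomial time we can generate a dataset $\mathcal D_n$, with $n$ ternary attributes and two classes, whose posterior under the default prior is 2-bounded and has the following property. If $(x,c)$ is drawn from the average $P$ and $x$ is erased at rate $\delta$, then:*

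1. *the exact average errs with probability $o(1)$;*
2. *every polynomial size circuit that receives $\mathcal D_n$, $M$ and $x_{-M}$ errs with probability at least $1/2-o(1)$.*

*Both probabilities include the choice of $\mathcal D_n$.*

We prove this in appendix C.3.

### 4.4. Comments

First, theorem 3 applies to every efficient classifier. This includes the MAPTAN and MAPTAN+BMA classifiers of (Cerquides and López de Màntaras, 2005) with polynomially many trees, and any efficient imputation followed by TBMATAN. In these examples they all lose the entire benefit of averaging.

Second, for $\delta=1/20$ and $\kappa=2$ the proof of theorem 2 is a randomized polynomial time reduction from a gap version of maximum cut, which is NP-hard by the PCP theorem. Hence marginals of a mixture of all trees cannot be approximated within a constant factor in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This confirms the hardness suggested in (Selvam et al., 2023).

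Third, our datasets are constructed to keep many trees equally probable. They are not independent samples from one TAN. The lower bounds therefore limit algorithms that must work for every dataset, and they leave open what happens for such samples.

## 5. Conclusions and future work

We have shown that, for bounded dependences and bounded numbers of values, Bayesian model averaging over TANs can be approximated in polynomial time with $O(\sqrt{n\log n})$ values missing at random. Under Gap-ETH it can go no further, and the exponent $\min\{m,\kappa^2m^2/n\}$ is optimal in all three parameters. Under the subset sum assumption, the square root barrier persists for observations drawn from the average itself.

Three questions remain. The first is whether the exponent is the same for binary attributes, since our proof of theorem 2 uses a third value. The second is its dependence on $r$. The third is how well algorithm 1 performs in practice, as we have not optimized its constants or tested it empirically.

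# Appendix

## A. Preliminaries

### A.1. A result about block determinants

Approximating a determinant by its diagonal blocks is classical, and error bounds appear in (Ipsen and Lee, 2011). We need a bound that does not depend on the dimension.

LEMMA 2. *Let $Y=\begin{pmatrix}Y_1&Z\\Z^\top&Y_2\end{pmatrix}$ be symmetric with $0\preceq Y\preceq I$. Let $D=\mathrm{diag}(D_1,D_2)$ be diagonal with entries in $[1/\kappa-1,\kappa-1]$. Then*

$$\big|\log\det(I+DY)-\log\det(I+D_1Y_1)-\log\det(I+D_2Y_2)\big|\le(\kappa-1)^2\|Z\|_F^2.$$

Proof: The determinants are positive, because $\det(I+DY)=\det(I+Y^{1/2}DY^{1/2})$ and the last matrix is positive definite. Deleting the indices at which $D$ vanishes leaves them unchanged, so we assume that $D$ is invertible.

Let $Y^{(0)}=\mathrm{diag}(Y_1,Y_2)$, $R=Y-Y^{(0)}$ and $Y^{(t)}=Y^{(0)}+tR$. By convexity, $0\preceq Y^{(t)}\preceq I$ for $t\in[0,1]$. Each diagonal entry of $D^{-1}$ is at least $1/(\kappa-1)$ or at most $-1-1/(\kappa-1)$. By Weyl's inequalities, adding $Y^{(t)}$ raises each ordered eigenvalue by an amount in $[0,1]$. Hence $G_t=(D^{-1}+Y^{(t)})^{-1}$ exists and has operator norm at most $\kappa-1$.

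Let $h(t)=\log\det(I+DY^{(t)})$. Then $h'(0)=\mathrm{tr}(G_0R)=0$, since $G_0$ is block diagonal. Also,

$$|h''(t)|=|\mathrm{tr}(G_tRG_tR)|\le(\kappa-1)^2\|R\|_F^2=2(\kappa-1)^2\|Z\|_F^2.$$

Taylor's theorem gives the stated bound on $|h(1)-h(0)|$. □

### A.2. A result about binary expansions

Consider integer vectors with coordinates $(j,0)$ and $(j,1)$ for $0\le j<\ell$, and define

$$\varphi(\mathbf v)=\sum_j2^j(v_{j,0}+v_{j,1})\bmod2^\ell.$$

Writing $\mathbf e$ for unit vectors, with $\mathbf e_{\ell,0}=0$, we call the following $2\ell$ vectors the *generators*:

$$\mathbf u_j=\mathbf e_{j,0}+\mathbf e_{j,1}-\mathbf e_{j+1,0},\qquad\mathbf u'_j=\mathbf e_{j,0}-\mathbf e_{j,1}.$$

LEMMA 3. *If $\varphi(\mathbf v)=0$, then $\mathbf v$ is an integer combination of the generators with coefficients of absolute value at most $3\|\mathbf v\|_\infty$.*

Proof: The carries $\chi_j=2^{-j-1}\sum_{i\le j}2^i(v_{i,0}+v_{i,1})$ are integers, and $|\chi_j|\le2\|\mathbf v\|_\infty$. Comparing coordinates gives $\mathbf v=\sum_j\big(\chi_j\mathbf u_j+(\chi_j-v_{j,1})\mathbf u'_j\big)$. □

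## B. Detailed development for the upper bound

We prove theorem 1. The analysis is centered at the complete observation $x$. The algorithm does not know $x$, but $x$ has the advantage of being independent of $M$. The related idea that weakly correlated edges act almost additively on the logarithm of a spanning tree count is used in (Liu et al., 2025).

### B.1. The total interaction

Let $w$ be the weights of $(x,c)$ in equation 1. Write $Q(w)=\sum_ew_eb_eb_e^\top$, where $b_e$ is the signed incidence vector of $e$ without its last coordinate. The transfer current matrix

$$Y_{ee'}=\sqrt{w_ew_{e'}}\;b_e^\top Q(w)^{-1}b_{e'}$$

is an orthogonal projection of rank $n-1$. For $u\ne v$ define

$$\Delta_{uv}=Y_{uv,uv}+\sum_{e\ni u}\sum_{e'\ni v}Y_{ee'}^2.$$

Every edge has two ends, so summing over ordered pairs gives

$$\sum_{u\ne v}\Delta_{uv}\le2\,\mathrm{tr}\,Y+4\|Y\|_F^2=6(n-1).\tag{4}$$

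Let $\Phi_u=\kappa(\kappa-1)\sum_{v\in M\setminus\{u\}}\Delta_{uv}$ and $\Phi=4\sum_{u\in M}\Phi_u$. Since $\Delta$ does not depend on $M$, equation 4 yields

$$\mathbb E\,\Phi\le24\,\kappa(\kappa-1)\,\delta^2n.\tag{5}$$

### B.2. Separating one missing attribute

A completion $z$ has weights $w_e(z)=(1+D_e)w_e$ with $1/\kappa\le1+D_e\le\kappa$. By Sylvester's identity, weights of this form multiply $|Q(w)|$ by $\det(I+DY)$.

Fix $u\in M$. The edges whose weights can change fall into three sets:

- $E_1$, the edges joining $u$ to $V\setminus M$;
- $E_2$, the edges that meet $M$ and do not contain $u$;
- $E_3$, the edges joining $u$ to $M\setminus\{u\}$.

Move the weights in $E_3$ linearly from $w_e(z)$ back to $w_e$. Along the way $Q\succeq Q(w)/\kappa$, and $\partial\log|Q|/\partial w_e=b_e^\top Q^{-1}b_e$. So $\log|Q|$ changes by at most $\kappa(\kappa-1)\sum_{e\in E_3}Y_{ee}$.

Now apply lemma 2 to the principal submatrix of $Y$ on $E_1\cup E_2$. Its error is at most

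$$(\kappa-1)^2\sum_{v\in M\setminus\{u\}}\sum_{e\ni u}\sum_{e'\ni v}Y_{ee'}^2.$$

The weights in $E_1$ depend only on $z_u$, and those in $E_2$ depend only on the other coordinates $z_{-u}$. The remaining factors of equation 1 each involve at most one attribute. Hence there are functions $F_1$ and $F_2$ such that

$$|\log f(z)-F_1(z_u)-F_2(z_{-u})|\le\Phi_u\quad\text{for all }z.\tag{6}$$

### B.3. Adding over the missing attributes

By equation 6, the effect on $\log f$ of changing $z^0_u$ to $z_u$ differs by at most $4\Phi_u$ between any two settings of the other coordinates. When the other coordinates agree with $z^0$, this effect is $\log(q_u(z_u)/q_u(z^0_u))$. Changing $z^0$ into $z$ one coordinate at a time, we obtain

$$e^{-\Phi}\hat P\le f(z)/q(z)\le e^{\Phi}\hat P\quad\text{for all }z.$$

The mean of $f/q$ under $q$ is $P(x_{-M},c)$, so the first claim follows from equation 5.

The second moment of $f/q$ is at most $e^{2\Phi}$ times its squared mean. By Markov's inequality, $\Phi\le24\kappa^2\delta^2n/\eta$ with probability at least $1-\eta$. In that case Chebyshev's inequality bounds the probability of a relative error above $\varepsilon$ by $e^{2\Phi}/(k\varepsilon^2)\le\eta$. □

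## C. Detailed development for the lower bounds

### C.1. Constructing the dataset

We prove lemma 1.

#### C.1.1. *The observations*

Take one *source* for each attribute and one for each group, all uniform on $\{-1,0,1\}$. In class $c$, each attribute copies a source, which it chooses by means of a random *selector*:

- The hub copies its own source.
- An input copies the source of the hub with probability $\alpha$, that of its group with probability $\alpha$, and its own otherwise.
- A sensor copies the source of each group that it reads with probability $\alpha^2$, multiplied by the corresponding sign. Otherwise it copies its own.

Let $t_{uv}$ be the probability that $u$ and $v$ choose the same source. In that event their values are equal or opposite, and otherwise they are independent and uniform. We have:

| pair | $t_{uv}$ |
|---|---|
| hub and input | $\alpha$ |
| two inputs | at most $2\alpha^2\le\alpha/2$ |
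| sensor and parent | $\alpha^3$ |
| any other pair | at most $\alpha^4/(2\alpha)=\alpha^3/2$ |

These pairwise distributions only require the selectors to be pairwise independent, the sources to be pairwise independent, and the two families to be independent of each other. We therefore use the standard construction that evaluates a random affine function at distinct points of a finite field. For the selectors we take the smallest field of characteristic 2 with at least $\max\{n,\alpha^{-2}\}$ elements. For the sources we take the smallest field of characteristic 3 with at least $2n$ elements, and keep one ternary coordinate of each value.

For each class, list the observations given by all pairs of affine functions. Repeat the list until its length $N_0$ satisfies

$$\exp(N_0\alpha^6/8)\ge B,\qquad B=(8n\mu^2)^n.$$

Put $N=N_0+9$, which is a multiple of 3, and add $(\mu-1)N/3$ all-zero observations to each class. The dataset has polynomial size.

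Let $t'_{uv}=t_{uv}N_0/N$, $\rho_0=\alpha N_0/N$ and $\rho=\alpha^3N_0/N$. Including the prior counts, the table $N'^*_{u,v,C}(i,j,c)$ is $N$ times a convex combination of $T_{t'_{uv}}(i,j)$ and $T_{t'_{uv}}(i,-j)$. It is exactly $NT_{\rho_0}(i,j)$ for the hub and an input. It is exactly $NT_\rho(i,\sigma j)$ for a sensor and a parent with sign $\sigma$.

#### C.1.2. *The lifts*

Every table has marginals $(N/3)(1,\mu,1)$. Its entries are $(N/9)(e_{ij}+3(\mu-1)[i=j=0])$ with $3/4\le e_{ij}\le3/2$. Up to a common factor, the lifts are therefore

$$e_{ij},\qquad e_{ij}/\mu,\qquad(e_{00}+3(\mu-1))/\mu^2,$$

according to whether none, one or both of $i,j$ are zero. All these numbers lie in $[3/(4\mu),3/2]$, so the posterior is $2\mu$-bounded. The lifts of a table average to 1 under the product of its marginals, so each of them lies in $[1/(2\mu),2\mu]$.

#### C.1.3. *The tree structures*

Let $F(t)=\sum_{i,j}\log\Gamma(NT_t(i,j))$. By equation 2 and the convexity of $\log\Gamma$, after a common rescaling we have $\log\beta^*_{uv}\le2F(t'_{uv})$. Equality holds for hub–input and sensor–parent pairs. The digamma function satisfies $\psi'(y)\ge1/y$, so

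$$F'(t)\ge\frac{2N}3\Big(\psi\big(\tfrac{N(1+2t)}9\big)-\psi\big(\tfrac{N(1-t)}9\big)\Big)\ge\frac{2N}3\log\frac{1+2t}{1-t}\ge\frac{2Nt}3.$$

Thus $F$ is increasing, and $2F(t)-2F(t/2)\ge Nt^2/2\ge\log B$ for $t\ge\alpha^3/2$. Hub–input edges are therefore at least $B$ times heavier than all other edges. Likewise, sensor–parent edges are at least $B$ times heavier than all other edges that contain a sensor.

Call a tree *regular* if it consists of all hub–input edges and one sensor–parent edge for each sensor. Regular trees have equal weights, and their uniform mixture is $P^\circ$.

A tree that lacks a hub–input edge becomes at least $B$ times heavier if we insert that edge and remove an edge of another kind from the resulting cycle. A tree that contains all hub–input edges has as many further edges as there are sensors, and each of these contains a sensor. Such a tree is regular, or else at least $B$ times lighter than a regular tree. It follows that regular trees are the heaviest and that every other tree is at least $B$ times lighter.

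The irregular trees therefore have total probability at most $n^n/B=2^{-n}(2\mu)^{-2n}$. By the bound on the lifts, the probabilities that two trees give to $(x,c)$ differ by a factor of at most $(2\mu)^{2n}$. This proves the lemma. □

### C.2. The lower bound for arbitrary observations

We prove theorem 2. For a graph $G$, let $U(G)$ be the least number of monochromatic edges in a 2-coloring of its vertices. Parallel edges are allowed, and we assume that there are no loops or isolated vertices.

By the standard linear size reductions from 3-SAT to maximum cut (Papadimitriou and Yannakakis, 1991), Gap-ETH gives a constant $\gamma>0$ with the following property. Given $G$ with $s$ edges and an integer $0\le j\le s$, no randomized algorithm distinguishes $U(G)\le j$ from $U(G)\ge j+\gamma s$ in time $2^{o(s)}$.

#### C.2.1. *The design*

We use constants $\alpha$, $L$ and $K_0$, to be fixed in terms of $\gamma$, and a constant $C_0$ that is large in terms of these. Let $n$ be the least integer with $\Lambda(n)\ge C_0s$. By the hypotheses, $\Lambda(n)=O(s)$ and $n=2^{o(s)}$.

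Put $d=\lceil1/\delta\rceil$ and $\mu=\min\{\lfloor\kappa/2\rfloor,\lceil\alpha d\rceil\}$. With $\rho$ from lemma 1, define

$$b=\frac{3\rho\mu}{4d(1-\rho)},\qquad a=b+\frac{\mu-1}{2d}.$$

Then $b\le a\le\alpha$, $a/b\le2/\alpha^3$ and $b=\Omega(\min\{\kappa\delta,1\})$. Let $R$ be the least integer for which

$$K=4b^2\bar R\ge K_0,\qquad\text{where }\bar R=(1-\delta)R.$$

Note that $K\le K_0+1$. The design and the observation $x$ are as follows.

- The hub has value 1.
- Each vertex of $G$ has $L$ groups of $d$ inputs, all with value 0.
- Each edge of $G$ gives $L^2$ *links*, one for each choice of a group at each of its ends. For each link and each $y=\pm1$, there are $R$ sensors with value $y$ that read its two groups. Their signs are $(+,+)$ in class $+$ and $(+,-)$ in class $-$.
- A *reference* input with value 1 forms a group by itself. It is read by $R_0=O(s)$ further sensors, which have value 1 and sign $c$ in class $c$. We fix $R_0$ below.

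This takes $O(s(d+R))=O(s\max\{1/\delta,(\kappa\delta)^{-2}\})=O(sn/\Lambda)$ attributes, which is at most $n$ when $C_0$ is large. We pad to $n$ attributes with inputs that no sensor reads, and apply lemma 1. The posterior is $\kappa$-bounded.

#### C.2.2. *The probabilities of the two classes*

We condition on the event that neither the hub nor the reference is erased. It has probability at least $9/10$ and is independent of the other erasures.

Let $z$ assign values to the erased inputs of the vertex groups, and let $|z|$ be the number of these inputs. Let $S_i$ be the sum of the values in group $i$. For a link $e$ with groups $i,i'$, we use the following notation:

- $k_e$ is its number of erased inputs, so $\mathbb E\,k_e=2d\delta\le3$;
- $t_e\le k_e$ is its number of nonzero inputs;
- $\tau^\pm_e=S_i\pm S_{i'}$;
- $R_{e,y}$ is its number of observed sensors with value $y$.

A sensor of $e$ has $(t_e\pm y\tau^c_e)/2$ parents with signed value $\pm y$. By equation 3, it takes the value $y$ with probability

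$$\frac{1-\rho}{3\mu}\,\big(1+at_e+by\tau^c_e\big).$$

Erased sensors sum to 1. Each observed reference sensor multiplies the odds of class $+$ by $e^\omega$, where $\omega=\log\frac{1+2\rho}{1-\rho}\in[\rho,1]$. If $R'_0$ reference sensors are observed, then up to a factor common to both classes,

$$P^\circ(x_{-M},c)\propto e^{\omega R'_0[c=+]}\sum_z\nu(z)\,e^{\Psi_c(z)},\qquad\Psi_c(z)=\sum_{e,y}R_{e,y}\log(1+at_e+by\tau^c_e).\tag{7}$$

Here $\nu(z)=\prod_up_{\rho_0}(z_u|1)\ge4^{-|z|}$ is a probability distribution.

We make two approximations to the log odds. First, we replace the sum over $z$ by $\exp\max_z\Psi_c(z)$. The error is at most $|z|\log4$, whose expectation is at most $3L^2s$ because $G$ has at most $2s$ vertices.

Second, we replace each $R_{e,y}$ by its mean $\bar R$, which turns $\Psi_c$ into

$$\bar\Psi_c(z)=\bar R\sum_e\log\big((1+at_e)^2-b^2(\tau^c_e)^2\big).\tag{8}$$

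Each logarithm in equation 7 lies in $[0,2ak_e]$ for every $z$. Also, $R_{e,y}$ is independent of $k_e$ and has variance at most $\bar R$. For the two classes together, the expected error is therefore at most $24L^2s\,a\sqrt{\bar R}\le24L^2s\sqrt K/\alpha^3$.

#### C.2.3. *Maximizing over the missing values*

Put $h_e=(1+ak_e)^2$. If $t_e=k_e$ and $|\tau^c_e|\le1$, then by parity the argument of the logarithm in equation 8 equals $h_e-b^2[k_e\text{ odd}]$. We then call the link *satisfied*. In every other case the argument is at most $h_e-4b^2$. This is clear if $|\tau^c_e|\ge2$, and if $t_e<k_e$ it follows from $(1+at_e)^2\le h_e-2a$ and $2a\ge4b^2$.

Call a group *odd* or *even* according to its number of erased inputs. Given a coloring of the odd groups by $\pm1$, we can make all erased inputs nonzero in such a way that even groups sum to 0 and odd groups sum to their color.

In class $-$, the constant coloring satisfies every link. In class $+$, any coloring satisfies every link except those between odd groups of the same color. Each of these has $|\tau^+_e|=2$ and loses exactly

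$$J_e=-\bar R\log(1-4b^2/h_e).$$

Conversely, take any $z$ and color each odd group by the sign of its sum, counting 0 as positive. A satisfied link between odd groups in class $+$ has two odd sums that add to zero, so its groups have different colors. Every monochromatic link therefore loses at least $J_e$. Hence

$$\max_z\bar\Psi_-(z)-\max_z\bar\Psi_+(z)=\min_{\text{colorings}}\ \sum_{e\text{ monochromatic}}J_e,\tag{9}$$

where the sum runs over links between odd groups.

For these links $k_e\ge2$, so $h_e-4b^2\ge1$. The inequalities $y\le-\log(1-y)\le y/(1-y)$ then give $K(1-2ak_e)\le J_e\le K$. Replacing every $J_e$ by $K$ in equation 9 has expected error at most $6\alpha KL^2s$.

After this replacement, the odd groups of one vertex have the same neighbors and no links among themselves. Some optimal coloring thus gives them a common color. If $o_v$ is the number of odd groups of vertex $v$, the minimum becomes

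$$K\min_{\text{colorings of }G}\ \sum_{uv\text{ monochromatic}}o_uo_v.$$

Each $o_v$ is binomial with parameters $L$ and $\pi=(1-(1-2\delta)^d)/2>0.4$. Consequently $\mathbb E|o_uo_v-\pi^2L^2|\le L^{3/2}$.

#### C.2.4. *Deciding the instance*

Collecting the errors, and replacing $R'_0$ by its mean, we have

$$\log\frac{P^\circ(x_{-M},+)}{P^\circ(x_{-M},-)}=\omega(1-\delta)R_0-K\pi^2L^2\,U(G)+\mathrm{err},$$

$$\mathbb E|\mathrm{err}|\le KL^2s\Big(\frac3K+\frac{24}{\alpha^3\sqrt K}+6\alpha+\frac1{\sqrt L}\Big)+\sqrt{R_0}.$$

Choose $\alpha$ and $L$, and then $K_0$, so that the bracket is at most $\gamma/1000$. Choose $R_0=O(s)$ so that $\omega(1-\delta)R_0$ is within 1 of $K\pi^2L^2(j+\gamma s/2)$.

The main term is then positive if $U(G)\le j$ and negative if $U(G)\ge j+\gamma s$. In both cases its absolute value is at least $0.08\gamma KL^2s-1$. By Markov's inequality, $|\mathrm{err}|\le0.01\gamma KL^2s+O(\sqrt s)$ with probability at least $9/10$. When this happens, the class that corresponds to the right answer is $e^{\Omega(s)}$ times more probable than the other under $P^\circ$, and by lemma 1 also under $P$.

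An algorithm that follows the average thus decides the instance with probability at least $7/10$ for large $s$. Since $\Lambda(n)=O(s)$ and $n=2^{o(s)}$, the running time excluded by the theorem would make the whole procedure run in time $2^{o(s)}$. □

### C.3. The lower bound for typical observations

We prove theorem 3.

#### C.3.1. *The design*

Put $\mu=1$, $d=\lceil1/\delta\rceil$, $s=\lfloor n^{\varepsilon/32}\rfloor$ and $\ell=8s$. Let $\alpha$ be the power of $1/2$ in $(s^{-8}/2,s^{-8}]$. We use the coordinates of appendix A.2. For a residue $a$ modulo $2^\ell$, let $\mathrm{bin}(a)$ have the binary digits of $a$ in the coordinates $(j,0)$ and zeros elsewhere. Then $\varphi(\mathrm{bin}(a))=a$.

Draw independent uniform residues $a_1,\dots,a_{3s}$ and $a'_1,\dots,a'_s$. Each group receives a *column* with entries in $\{-1,0,1\}$:

- There are $3s$ *key* groups of size $d$, with columns $\mathrm{bin}(a_i)$.
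- There are $s$ *probe* groups of size 1, with columns $c\cdot\mathrm{bin}(a'_i)$ in class $c$.
- There are $2\ell$ *noise* groups of size $s^6d$, whose columns are the generators.

Each coordinate has $R=s^{13}d^2/\alpha^6$ sensors. They read the groups whose columns are nonzero at that coordinate, with those entries as signs. A sensor thus reads between 1 and $4s+3$ groups and has at most $7s^6d$ parents. The design uses $O(s^{62}d^2)=o(n)$ attributes. We pad it with unread inputs and obtain $\mathcal D_n$ from lemma 1. Working with $P^\circ$ in place of $P$ changes probabilities by $o(1)$.

Let $\boldsymbol\tau$ be the sum, over all groups, of the column times the sum of the values in the group. Given the inputs and the class, the sensors are independent. Suppose that a sensor at coordinate $h$ has $n_h$ parents, of which $t_h$ are nonzero. It then takes each value $y=\pm1$ with probability

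$$\frac{1-\rho}3+\rho\,\frac{t_h+y\tau_h}{2n_h}.\tag{10}$$

#### C.3.2. *The exact average is almost always right*

The mean of a sensor at coordinate $h$ is $\rho\tau_h/n_h$. With probability $1-o(1)$, every coordinate has at least $R/2$ observed sensors. By Hoeffding's inequality, rescaling and rounding their averages recovers $\boldsymbol\tau$, except with probability $O(\ell)e^{-\Omega(s)}$. This reveals

$$\varphi(\boldsymbol\tau)=\sum_ia_iS_i+c\sum_ia'_ix_i\pmod{2^\ell},$$

where the $S_i$ are the sums of the key groups and the $x_i$ are the probes. Consider the rule that returns a class for which some completion satisfies this equation.

With probability $1-o(1)$, at most $5s$ key and probe inputs are erased and some probe is observed and nonzero. These events are independent of the residues. Fix a completion with the wrong class, and subtract its equation from the true one. The residue of that probe has coefficient $\pm2$, so the result holds with probability at most $2^{1-\ell}$. The union bound over completions gives $2\cdot3^{5s}/2^{8s}=o(1)$.

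The rule therefore errs with probability $o(1)$. The exact average is the Bayes rule for $P$, so it does at least as well.

#### C.3.3. *Efficient classifiers are not*

We use the familiar cryptographic technique of hiding a small shift in a large noise.

For $\mu=1$, an input copies the hub with probability $\rho_0\le s^{-8}$ and is uniform otherwise. The expected number of erased key and noise inputs is $O(s^7)$. At a cost of $o(1)$ in total variation, we may take these inputs to be uniform and independent.

A key group then contains an erased nonzero input with probability at least $1-e^{-2/3}>0.48$. With probability $1-o(1)$, at least $s$ key groups contain one, and every noise group contains at least $s^6/2$ of them. Select the first such input in each of the first $s$ such key groups. We call these inputs, together with all erased nonzero noise inputs, *free*. The selection is independent of the residues and the class.

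Condition on the residues, the class, $M$, the hub, the set of free inputs and the values of all other inputs. The free inputs are independent uniform signs, so

$$\boldsymbol\tau=\boldsymbol\tau^0+2\Big(\mathbf v+\sum_{\mathbf u}\zeta_{\mathbf u}\mathbf u\Big),\qquad\mathbf v=\sum_{i\in I}\mathrm{bin}(a_i)+[c=+]\sum_ix_i\,\mathrm{bin}(a'_i).$$

Here $\boldsymbol\tau^0$ is the value that $\boldsymbol\tau$ would take in class $-$ if all free inputs were $-1$. The set $I$ is a uniformly random subset of the $s$ selected key groups. The vector $\mathbf u$ ranges over the generators, and the $\zeta_{\mathbf u}$ are independent fair binomial variables with at least $s^6/2$ trials each.

By lemma 3, $\mathbf v-\mathrm{bin}(\varphi(\mathbf v))$ is an integer combination of the generators with coefficients $O(s)$. Shifting a fair binomial variable with $k$ trials by one changes its distribution by at most $1/\sqrt k$ in total variation. So replacing $\mathbf v$ by $\mathrm{bin}(\varphi(\mathbf v))$ changes the distribution of $\boldsymbol\tau$ by $O(\ell\cdot s\cdot s^{-3})=o(1)$.

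We now build a distinguisher. It receives $s$ residues and a further residue $b$. It draws the class, $M$, the hub and the inputs as above, and rejects if the selection fails. It assigns the given residues to the selected key groups, draws the remaining residues and builds $\mathcal D_n$. It computes $\boldsymbol\tau$ with $\mathbf v$ replaced by

$$\mathrm{bin}\Big(b+[c=+]\sum_ix_ia'_i\Big),$$

and draws the sensors from equation 10, truncating $\tau_h$ to $[-t_h,t_h]$ if necessary. Finally, it runs the classifier and accepts if the answer is $c$.

If $b$ is a random subset sum of the given residues, then the class and the classifier's input are jointly within $o(1)$ of their true distribution. If $b$ is uniform, the classifier's input is independent of $c$, so the distinguisher accepts with probability at most $1/2$.

The distinguisher has size polynomial in $n$, and hence in $s$. A classifier whose error is at most $1/2-\eta$ for a constant $\eta>0$ and infinitely many $n$ would therefore contradict the subset sum assumption. □
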